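\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Much Variance Survives Preconditioned Data Sparsification? A Three-Halves Law for PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preconditioned data sparsification rotates a data set by a randomized Hadamard transform and then keeps an independent random set of $m$ out of $p$ entries of each sample. It is known to give consistent PCA. We ask what fraction of the optimal explained variance it can guarantee, in expectation, on \emph{every} data set. For $k$ components and $\gamma=m/p$, the answer is $\gamma^{3/2}+\sqrt{mk}/p+k/p$ up to universal constants, and it is attained in polynomial time. For one component in high dimension, the answer is $(2+o(1))\gamma^{3/2}$ as $\gamma\to0$. One mask shared by all samples guarantees $\gamma$, so independent masks pay for consistency with a worse worst case. The same loss affects every independent isotropic linear compression. We also show that the usual unbiased covariance estimator guarantees only $O(\gamma^2+1/p)$, and that without preconditioning no estimator guarantees more than $O(\gamma^2\log^2(1/\gamma))$ in high dimension.
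\end{abstract}

\section{Introduction}

Principal component analysis (PCA) looks for the $k$-dimensional subspace that explains the most variance of a data set $x_1,\ldots,x_n\in\R^p$. When the data are too large to store or transmit, this subspace must be found from a compressed copy. Pourkamali-Anaraki and Becker~\cite{PB} proposed a one-pass compression with two steps. A fast random rotation flattens the samples, and then a random mask keeps $m$ entries of each. Because every sample has its own mask, the covariance matrix can be estimated consistently. This is impossible if all samples are projected onto the same subspace.

Consistency concerns data in which many samples support each principal direction. It says nothing when a moderate number of samples carry most of the variance. An experiment in~\cite[Sec.~II-A]{PB} tests heavy-tailed data of this kind, and is read there as evidence of a reasonable worst case. To our knowledge, that worst case has never been computed. We therefore ask: \emph{what fraction of the optimal explained variance can be recovered from the sparsified data, on every data set?}

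One might expect that keeping a fraction $\gamma=m/p$ of each sample keeps a fraction $\gamma$ of the explained variance. A shared mask does achieve this, but independent masks achieve only $\gamma^{3/2}$ when $m\ge\sqrt p$. To see where the exponent comes from, take $m$ random unit vectors and plant in them a common direction of total energy $\lambda$. A random direction explains about $\gamma$, and so does any single observed column. Two masks share about $\gamma^2p$ coordinates, so the Gram matrix is seen through noise of spectral norm about $\gamma^{-1/2}$. This suggests that $\lambda\approx\gamma^{-1/2}$ stays hidden. We prove that no estimator does better on such data, and that no data set is worse.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} proves two lemmas on masked Gram matrices. Sections~\ref{sec:estimator} and~\ref{sec:converse} give the estimator and the converse. Section~\ref{sec:constant} finds the leading constant, and Section~\ref{sec:roles} separates the roles of the estimator and the preconditioner.

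\subsection{Setup}
The data matrix $X=[x_1,\ldots,x_n]\in\R^{p\times n}$ is arbitrary. The preconditioned data are $Y=HDX=[y_1,\ldots,y_n]$. Here $D$ is a diagonal matrix of random signs, and $H$ is an orthogonal matrix with entries at most $\sqrt{2/p}$ in magnitude, such as a Hadamard or DCT matrix. The masks $S_1,\ldots,S_n$ are independent uniform $m$-subsets of $\{1,\ldots,p\}$, and $P_i$ projects onto the coordinates in $S_i$. The sparsified data are $w_i=P_iy_i$, the columns of $W$.

An \emph{estimator} sees $W$, $D$ and the masks, may use further randomness, and returns a rank-$k$ orthogonal projector $\Pi$. We express $\Pi$ in the preconditioned basis, so its explained variance is $\|\Pi Y\|_F^2$. The optimum is $\Lambda_k(X)$, the sum of the $k$ largest eigenvalues of $XX^T$. The object of this paper is
\begin{equation}\label{eq:rho}
\rho_k(m,p)=\sup_{\text{estimators}}\ \inf_{n,\ X\neq0}\ \frac{\E\|\Pi Y\|_F^2}{\Lambda_k(X)} .
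\end{equation}
We call the infimum the \emph{guarantee} of the estimator, and use the same word for other compression schemes. Zero columns can be appended freely, so we assume $n\ge k$. The convention $n\geq p$ of~\cite{PB} would not change any result.

We write $\Lambda=\Lambda_k(X)$, $d_i=\|x_i\|^2$ and $T=\sum_id_i$. The sum of the $k$ largest $d_i$ is $M_k$, and the sum of the $k$ largest $\|w_i\|^2$ is $\widehat M_k$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\off(A)=A-\diag(A)$. The sum of the $k$ largest singular values is $\|A\|_{(k)}\le\min\{\sqrt k\|A\|_F,\,k\|A\|\}$. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Contributions}
Theorems~\ref{thm:achieve} and~\ref{thm:converse} show that, for all $1\le m,k\le p$,
\begin{equation}\label{eq:main}
\rho_k(m,p)\ \asymp\ \gamma^{3/2}+\frac{\sqrt{mk}}{p}+\frac kp .
\end{equation}
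There are no logarithmic factors, and no assumptions on the sample size, column norms, rank, coherence or eigengaps. For $k=1$, the dominant term changes at $m\approx\sqrt p$, where two masks begin to overlap.

For fixed $\gamma$ and $p\to\infty$, Theorem~\ref{thm:balanced} gives the explicit bound $2\gamma^{3/2}$. It holds for every scheme whose projectors average to a multiple of the identity, which is the property used in~\cite{PB} to explain consistency. Theorem~\ref{thm:constant} shows that the constant $2$ is attained as $\gamma\to0$. Table~\ref{tab} compares these results with the alternatives.

\begin{table}[h]
\caption{Guarantees for one component, with $\gamma$ small and fixed and $p\to\infty$}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Compression & Estimator & Guarantee & Result\\
\midrule
One shared mask & best & $\gamma$ & Prop.~\ref{prop:shared}\\
Independent masks, preconditioned & best & $(2+o(1))\gamma^{3/2}$ & Thms.~\ref{thm:balanced}, \ref{thm:constant}\\
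Independent masks, preconditioned & that of~\cite{PB} & at most $4\gamma^2$ & Prop.~\ref{prop:unbiased}\\
Independent masks, not preconditioned & best & $O(\gamma^2\log^2(1/\gamma))$ & Prop.~\ref{prop:raw}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
PCA from separately compressed samples has been studied for random subspaces~\cite{QH,AKS} and for missing coordinates~\cite{Lou,GRES}. The closest results to ours are~\cite[Thm.~6]{PB} and those of Azizyan, Krishnamurthy and Singh~\cite{AKS}. Both bound the spectral error of an unbiased covariance estimator on arbitrary data, and the rates in~\cite{AKS} are minimax up to logarithms. Such additive bounds say nothing about explained variance once the error exceeds the top eigenvalue, and that is the regime which determines~\eqref{eq:rho}. Proposition~\ref{prop:unbiased} shows that no sharper analysis of the estimator in~\cite{PB} can give~\eqref{eq:main}.

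\subsection{Comparison with shared projections and column sampling}
Both~\cite{PB} and~\cite{AKS} argue against a shared projection because it is inconsistent. For the criterion~\eqref{eq:rho}, it is essentially optimal. By a \emph{linear scheme} we mean one that reveals $(P_i,P_ix_i)_{i\le n}$, where the $P_i$ are any random rank-$m$ orthogonal projectors chosen independently of the data. Preconditioned sparsification is a linear scheme, after a change of basis.

\begin{prop}\label{prop:shared}
No linear scheme admits a guarantee above $(m+k)/p$. One uniform mask shared by all samples admits the guarantee $\gamma$.
\end{prop}
\begin{IEEEproof}
Let the only nonzero sample be $x\sim\mathcal N(0,I_p)$, with projector $P$. Then $\E[xx^T\mid P,Px]=Pxx^TP+I-P$. Hence $\E\|\Pi x\|^2\le m+k$, while $\E\Lambda=p$. For a shared mask $P$, the leading left singular subspace of $PY$ explains at least $\Lambda_k(PY)\ge\|PYV\|_F^2$, where $V$ holds the top $k$ right singular vectors of $X$. The last quantity has mean $\gamma\Lambda$.
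\end{IEEEproof}
A similar argument gives the guarantee $\gamma$ when each whole column is kept with probability $\gamma$.

\subsection{Comparison with other uses of entry sampling}
Entry sampling for low-rank approximation goes back to Achlioptas and McSherry~\cite{AM}, whose bounds are also additive. Subspace recovery from very few entries is analyzed in~\cite{Cai,CLV,ZZNL}, and detection thresholds are found in~\cite{BCN}. These works identify conditions, such as low rank and incoherence, under which recovery succeeds. Our guarantee must also cover the data on which recovery fails.

\subsection{Origins of the techniques}
Deleting the diagonal of a Gram matrix is a known device; see~\cite{Cai} and its references. Rule~3 below is the randomized range finder~\cite{HMT}. Lemma~\ref{lem:hollow} adapts the moment comparison of Bandeira and van Handel~\cite{BvH}, which was applied to Wishart-type matrices in~\cite{CHZ}. The converses use the argument of Bauerschmidt and Bodineau~\cite{BB} and the second moment method for spiked matrices~\cite{BMVVX}. The leading constant rests on Lehner's formula~\cite{Leh} and the concentration theory of~\cite{BBvH,BrvH,BCSvH}. The reweighting used for it is inspired by the corrections for inhomogeneous noise in~\cite{PKK,BCSvH}.

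\section{Preliminaries}\label{sec:prelim}
In this section $Y$ is any fixed $p\times n$ matrix. Put $Z=W-\gamma Y$. Let $G=G(Y)$ have entries $\one\{j\in S_i\}\,g_{ji}Y_{ji}$, where the $g_{ji}$ are independent standard Gaussians. We first replace $Z$ by $G$.

\begin{lem}\label{lem:sym}
For every $k$, $\ \E\|\off(Z^TZ)\|_{(k)}\le2\pi\,\E\|\off(G^TG)\|_{(k)}$.
\end{lem}
\begin{IEEEproof}
Let $S,S'$ be independent masks. Match $S\setminus S'$ with $S'\setminus S$ by a uniform random bijection $j\mapsto j'$. Exchanging the members of a pair preserves the joint law of the masks and the matching. Thus $\one_S-\one_{S'}$ has the law of $\sum_{j\in S\setminus S'}\epsilon_j(e_j-e_{j'})$, with independent signs $\epsilon_j$. For convex $\phi$, repeated use of Jensen's inequality gives
\[
\E\phi(\one_S-\gamma\one)\le\E\phi(\one_S-\one_{S'})\le\E\phi\Big(2\!\!\sum_{j\in S\setminus S'}\!\!\epsilon_je_j\Big)\le\E\phi\Big(2\sum_{j\in S}\epsilon_je_j\Big)\le\E\phi\Big(\sqrt{2\pi}\sum_{j\in S}g_je_j\Big).
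\]
The columns of $Z$ are independent, and $\off(Z^TZ)$ is affine in each of them. We may therefore apply this inequality to one column at a time.
\end{IEEEproof}

The next bound is the source of the exponent $3/2$.

\begin{lem}\label{lem:hollow}
Suppose the squared row norms, squared column norms and squared entries of $Y$ are at most $R$, $M$ and $b$, respectively. For every even $\ell\ge2$,
\[
\big(\E\|\off(G^TG)\|^\ell\big)^{1/\ell}\le C\min\{n,p\}^{1/\ell}\big(\gamma^{1/2}R+\gamma^{3/2}M+\ell b\big).
\]
\end{lem}
\begin{IEEEproof}
Rescale so that $b=1$, and put $x=\gamma^{1/2}R+\gamma^{3/2}M$. Expand $\E\tr[\off(G^TG)^\ell]$ over closed walks $i_1j_1i_2\cdots i_\ell j_\ell i_1$ that alternate between columns and rows and have distinct consecutive columns. A walk contributes only if it uses each edge an even number of times. Its \emph{shape} is obtained by relabeling the columns, and the rows, in order of first appearance.

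Fix a shape $s$ with $q$ columns, $r$ rows and $e$ distinct edges. Let $\mu(s)$ be the mean of its product of Gaussians. The graph is connected, so $e\ge q+r-1$. Each row has at least two neighbors, so $e\ge2r$. Averaging gives $e\ge(q+3r-1)/2$. All $e$ edges are observed with probability at most $\gamma^e$.

Bound the product of the entries of $Y$ along the walk by the product of $Y_{ji}^2$ over a spanning tree, and sum over the labels one leaf at a time. The sum is at most $nR^{q-1}M^r$ if the root is a column, and at most $pR^qM^{r-1}$ if it is a row. Hence
\[
\E\tr[\off(G^TG)^\ell]\le\min\{n,p\}\sum_s\mu(s)\,x^{q+r-1}.
\]
Now let $\Gamma$ be an $N\times N$ standard Gaussian matrix with $N=\lceil x\rceil+\ell$. Since $q,r\le\ell$, each shape has at least $Nx^{q+r-1}$ labelings in $\Gamma$. Therefore $\sum_s\mu(s)x^{q+r-1}\le N^{-1}\E\tr[(\Gamma^T\Gamma)^\ell]\le\E\|\Gamma\|^{2\ell}\le(CN)^\ell$, by Theorem~\ref{thm:std}(c).
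\end{IEEEproof}

\section{The Subspace Estimator}\label{sec:estimator}
Algorithm~\ref{alg} combines four rules. The first does well when the total variance is large, the second when some columns are long, and the third when the spectrum is concentrated. The main point is that, for $k$ small compared with $\gamma^2p$, failure of the first two forces the fourth to succeed.

\begin{algorithm}[h]
\caption{PCA from sparsified data}\label{alg}
Choose one of the following subspaces uniformly at random, enlarge it to dimension $k$ if needed, and return its projector.
\begin{enumerate}
\item The span of $k$ distinct coordinate vectors, chosen uniformly.
\item The span of the $k$ longest columns of $W$.
\item The range of $W\Omega$, where $\Omega\in\R^{n\times k}$ is standard Gaussian.
\item The range of $W\widehat V$, where $\widehat V$ holds orthonormal eigenvectors for the $k$ largest eigenvalues of $\off(W^TW)$.
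\end{enumerate}
\end{algorithm}

Let $\mathcal E_r$ be the expected explained variance of Rule~$r$. We will use one inequality twice. Suppose the columns of $F\in\R^{p\times k}$ lie in the range of $\Pi$, and $V\in\R^{n\times k}$ has orthonormal columns. Both may be random. Then $\langle YV,F\rangle\le\|\Pi Y\|_F\|F\|_F$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\E\|\Pi Y\|_F^2\ge\frac{(\E\langle YV,F\rangle)_+^2}{\E\|F\|_F^2}.
\end{equation}

\begin{lem}\label{lem:rule4}
There is a universal $\eps\in(0,1/4)$ such that, if
\[
k\le\eps^2\gamma^2p,\qquad kT/p\le\eps\gamma^{3/2}\Lambda,\qquad \E\widehat M_k\le\eps\gamma^{3/2}\Lambda,
\]
then $\mathcal E_4\ge\sqrt\gamma\,\Lambda/64$.
\end{lem}
\begin{IEEEproof}
Put $a=\eps\gamma^{3/2}\Lambda/k$. Then $T\le ap$. Also $M_k\le ka/\gamma$, because $\E\widehat M_k\ge\gamma M_k$. The first hypothesis gives $\eps\gamma\ge p^{-1/2}$.

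\emph{Step 1: The noise.} With $Z=W-\gamma Y$ and $\nu=\|\off(Z^TZ)\|_{(k)}$, we claim that
\begin{equation}\label{eq:noise}
\E\nu\le Ck\sqrt\gamma\,a=C\eps\gamma^2\Lambda .
\end{equation}
By Lemma~\ref{lem:sym}, applied conditionally on $D$, we may replace $Z$ by $G=G(Y)$.

Let $\mathcal I$ index the $k$ longest columns of $X$. Write $X=X'+X''$, where $X'$ is a best rank-$k$ approximation, so that $\|X''\|^2\le\Lambda/k$. The squared norm of row $j$ of $Y$ splits accordingly as $r_j=r_j'+r_j''$. Call the row \emph{heavy} if $r_j'>r_j''$. Decompose $\off(G^TG)=E_1+E_2+E_3$, where $E_1$ contains the entries with an index in $\mathcal I$. On the other entries, $E_2$ is the contribution of the heavy rows and $E_3$ is that of the remaining rows.

For $i\ne i'$ we have $\E[(\sum_jG_{ji}G_{ji'})^2\mid D]=\gamma^2\sum_jY_{ji}^2Y_{ji'}^2$. The fourth moment bound in Theorem~\ref{thm:std}(a) therefore gives
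\[
\E\|E_1\|_F^2\le C\gamma^2M_kT/p\le C\gamma ka^2,\qquad
\E\|E_2\|_F^2\le4\gamma^2\sum_j\E (r_j')^2\le C\gamma^2\Lambda^2/p .
\]
Since $\sqrt{k/p}\le\eps\gamma$, both $E_1$ and $E_2$ obey the bound in~\eqref{eq:noise}.

For $E_3$, apply Lemma~\ref{lem:hollow} conditionally on $D$, with $\ell\asymp\log(2p)$. We may take $M=a/\gamma$, $R=2\max_jr_j''$ and $b=\max_{j,\,i\notin\mathcal I}Y_{ji}^2$. Each $r_j''$ is a positive semidefinite quadratic form in the signs of $D$, with trace at most $2T/p$ and norm at most $2\Lambda/(kp)$. By Theorem~\ref{thm:std}(b),
\[
\E R\le C(T+\ell\Lambda/k)/p\le Ca,
\]
where we used $\eps\gamma^{3/2}\ge p^{-3/4}$. Next, $\E b^\ell\le p\sum_{i\notin\mathcal I}(C\ell d_i/p)^\ell\le pm(C\ell a/m)^\ell$. Hence $\ell\,\E b\le C\ell^2a/m\le C\sqrt\gamma\,a$, since $m\sqrt\gamma\ge p^{1/4}$. Thus $\E\|E_3\|\le C\sqrt\gamma\,a$, which proves~\eqref{eq:noise}.

\emph{Step 2: The signal.} Put $F=W\widehat V$ and $h=\tr\widehat V^T\off(W^TW)\widehat V$. The squared row norms $\pi_i$ of $\widehat V$ lie in $[0,1]$ and sum to $k$. Therefore
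\[
\|F\|_F^2=h+\sum_i\pi_i\|w_i\|^2\le h+\widehat M_k .
\]
The columns of $Z$ satisfy $\|z_i\|^2\le\|w_i\|^2+\gamma^2d_i$. Expanding $\|Z\widehat V\|_F^2=\|F-\gamma Y\widehat V\|_F^2$ gives
\[
2\gamma\langle Y\widehat V,F\rangle\ge\|F\|_F^2-\|Z\widehat V\|_F^2\ge h-\nu-\gamma^2M_k .
\]
Since $\E\off(W^TW)=\gamma^2\off(X^TX)$, testing with the top right singular vectors of $X$ gives $\E h\ge\gamma^2(\Lambda-M_k)\ge\gamma^2\Lambda/2$. For $\eps$ small enough, \eqref{eq:noise} gives $\E\nu+\gamma^2M_k\le\E h/2$. By~\eqref{eq:CS},
\[
\mathcal E_4\ge\frac{(\E h)^2}{16\gamma^2(\E h+\E\widehat M_k)}\ge\frac{\gamma^4\Lambda^2/4}{16\gamma^2\cdot\gamma^{3/2}\Lambda}=\frac{\sqrt\gamma\,\Lambda}{64},
\]
because the middle expression is increasing in $\E h$.
\end{IEEEproof}

\begin{thm}\label{thm:achieve}
For all $m,k\le p$ and every $X$, Algorithm~\ref{alg} satisfies
\[
\E\|\Pi Y\|_F^2\ge c\Big(\gamma^{3/2}+\frac{\sqrt{mk}}p+\frac kp\Big)\Lambda_k(X).
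\]
\end{thm}
\begin{IEEEproof}
Rule~1 gives $\mathcal E_1=kT/p\ge k\Lambda/p$. A nonzero column selected by Rule~2 satisfies $\|\Pi y_i\|\ge\langle y_i,w_i\rangle/\|w_i\|=\|w_i\|$, so $\mathcal E_2\ge\E\widehat M_k$.

For Rule~3, let $V$ hold the top $k$ right singular vectors of $X$, and take $F=W\Omega\Omega^TV$. Then $\E\langle YV,F\rangle=k\gamma\Lambda$. For symmetric $A$ we have $\E[\Omega\Omega^TA\Omega\Omega^T]=k(k+1)A+k\tr(A)I$. Hence $\E\|F\|_F^2\le3k^2\E\|W\|_F^2=3k^2\gamma T$, and~\eqref{eq:CS} gives
\[
\mathcal E_1+\mathcal E_3\ge\frac{kT}p+\frac{\gamma\Lambda^2}{3T}\ge\frac{\sqrt{mk}}p\,\Lambda .
\]
It remains to obtain the term $\gamma^{3/2}$. If the first hypothesis of Lemma~\ref{lem:rule4} fails, then $\sqrt{mk}/p\ge\eps\gamma^{3/2}$. If the second or third fails, then $\mathcal E_1$ or $\mathcal E_2$ exceeds $\eps\gamma^{3/2}\Lambda$. If all three hold, the lemma applies.
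\end{IEEEproof}

\section{Limits on Every Estimator}\label{sec:converse}
Both converses use the random data
\begin{equation}\label{eq:model}
X=\Xi+\beta UV^T,\qquad\beta^2=\theta/n,\qquad k\le n .
\end{equation}
Here $\Xi\in\R^{p\times n}$ and $U\in\R^{p\times k}$ are standard Gaussian, $V\in\{\pm1\}^{n\times k}$ is uniform, and the three are independent. The law of $X$ is invariant under rotations of $\R^p$, so we may ignore the preconditioner and let the estimator see $(P_i,P_ix_i)$. Its guarantee is at most $\E\|\Pi X\|_F^2/\E\Lambda$. Projecting the rows of $X$ onto a $k$-dimensional space that contains the range of $V$ shows that
\begin{equation}\label{eq:opt}
\E\Lambda\ge kp(1+\theta).
\end{equation}
For the numerator we use
\begin{equation}\label{eq:split}
\|\Pi X\|_F\le\|\Pi\Xi\|_F+\beta\|V\|\,\|\Pi U\|_F .
\end{equation}
Always $\|V\|^2\le n^2$, and $\|V\|^2\le Cn$ outside an event of probability $2e^{-n}$, by Theorem~\ref{thm:std}(c).

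To bound the first term in~\eqref{eq:split}, reveal $U$ and $V$. The estimator then sees $G=[P_1\xi_1,\ldots,P_n\xi_n]$, and the posterior mean of $\Xi\Xi^T$ is $GG^T+\sum_i(I-P_i)$. For fixed projectors, this gives
\begin{equation}\label{eq:bulk}
\E\|\Pi\Xi\|_F^2\le k\Big(\E\|G\|^2+\Big\|nI-\sum_iP_i\Big\|\Big).
\end{equation}
To bound the second term, consider one column $u$ of $U$ and the matching column $v$ of $V$, and reveal all the other columns. The estimator is left with the observations
\begin{equation}\label{eq:single}
w_i=P_i(\xi_i+\beta v_iu),\qquad i=1,\ldots,n.
\end{equation}
In the rest of this section, $W$ denotes the matrix with these columns.

\subsection{All compression factors}
For~\eqref{eq:main}, it is not enough to show that the correlation with $u$ vanishes. We need its exact order, which we obtain by writing the posterior of $v$ as an Ising model.

\begin{thm}\label{thm:converse}
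For all $m,k\le p$, $\ \rho_k(m,p)\le C(\gamma^{3/2}+\sqrt{mk}/p+k/p)$. The same bound holds if $HD$ is replaced by any orthogonal matrix chosen independently of the data and masks.
\end{thm}
\begin{IEEEproof}
Proposition~\ref{prop:shared} covers $k>m$. For $k\le m$, take $n=m$ and $\theta=c_0(\gamma+k/m)^{-1/2}$, where $c_0\le1$ is a small universal constant.

Fix the masks. For a unit vector $z\in\R^m$, the Gaussian vector $Gz$ has covariance $\sum_iz_i^2P_i\preceq I$, of trace $m$. Gaussian concentration and a $1/2$-net of size $5^m$ give $\E\|G\|^4\le Cm^2$. Thus~\eqref{eq:bulk} is at most $Ckm$.

Let $\Delta=(I+\beta^2\sum_iP_i)^{-1}$. Since $v_i^2=1$, the posterior density of $(u,v)$ in~\eqref{eq:single} is proportional to $\exp(-\frac12u^T\Delta^{-1}u+\beta u^TWv)$. Given $v$, the vector $u$ is therefore $\mathcal N(\beta\Delta Wv,\Delta)$. The posterior of $v$ is proportional to $\exp(v^TJv/2)$, where $J=\beta^2\off(W^T\Delta W)$. The posterior mean of $vv^T$ has trace $m$, and by Lemma~\ref{lem:ising} it has norm at most $2$ when $\|J\|\le1/4$. Hence
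\begin{equation}\label{eq:overlap}
\E\|\Pi u\|^2\le k+\beta^2\,\E\Big[\|\Delta W\|^2\big(2k+m\one\{\|J\|>1/4\}\big)\Big].
\end{equation}

Condition on $v$ and the masks, and put $\overline W=\Delta^{1/2}W$. Its rows are independent centered Gaussian vectors. If row $j$ has $n_j$ observed entries, their covariance is a principal $n_j\times n_j$ submatrix of $(I+\beta^2vv^T)/(1+\beta^2n_j)$, and so is at most the identity. We can thus realize $G$ as $\overline W$ plus an independent centered Gaussian matrix. In this coupling,
\[
\E[G\mid\overline W]=\overline W,\qquad
\E[\off(G^TG)\mid\overline W]=\off\big(\overline W^T\overline W-\E\overline W^T\overline W\big).
\]
The first identity gives $\E\|\Delta W\|^4\le Cm^2$, for every $v$ and all masks. For the second, use Jensen's inequality, average over the masks, and apply Lemma~\ref{lem:hollow} to the all-ones matrix with $\ell=2\lceil\log m\rceil+2$. By Markov's inequality, the centered matrix on the right has norm at most $C(m\sqrt\gamma+\sqrt m)$ with probability at least $1-m^{-2}$.

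The conditional mean $\off(\E\overline W^T\overline W)$ has entries of magnitude at most $\beta^2|S_i\cap S_{i'}|$. Hoeffding's comparison with sampling with replacement~\cite{Hoe} gives $\E\exp(\sum_{i'\ne i}|S_i\cap S_{i'}|)\le e^{2\gamma m^2}$. With probability at least $1-me^{-m}$, every absolute row sum of the conditional mean is thus at most $\beta^2(2\gamma m^2+m)$. Altogether, with probability at least $1-C/m^2$,
\[
\|J\|\le C\theta(\sqrt\gamma+m^{-1/2})+\theta^2(2\gamma+1/m)\le1/4,
\]
once $c_0$ is small enough. Fix such a $c_0$, and note that $\theta\ge c_0/\sqrt2$.

Now~\eqref{eq:overlap} and the Cauchy--Schwarz inequality give $\E\|\Pi u\|^2\le Ck\theta$. For the rare $V$ of large norm, revealing $v$ gives the cruder bound $\E[\|\Pi u\|^2\mid V]\le k+C\theta m$. Summing over the $k$ columns of $U$,
\[
\beta^2\,\E\big[\|V\|^2\|\Pi U\|_F^2\big]\le Ck^2\theta^2+2\theta me^{-m}k(k+C\theta m)\le Ck^2\theta^2\le Ckm .
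\]
By~\eqref{eq:opt} and~\eqref{eq:split}, $\rho_k\le Cm/(p\theta)\le C\gamma\sqrt{\gamma+k/m}$.
\end{IEEEproof}

\subsection{All balanced schemes}
Let $p\to\infty$ with $m/p\to\gamma\in(0,1)$. Call a linear scheme \emph{balanced} if $\|n^{-1}\sum_{i\le n}P_i-\gamma I\|\to0$ in probability whenever $n/p$ has a positive limit. Preconditioned sparsification is balanced by~\cite[Thm.~7]{PB}. The same matrix Bernstein argument covers any independent projectors with mean $(m/p)I$, including those of~\cite{QH,AKS}.

\begin{thm}\label{thm:balanced}
For every balanced scheme and $k=o(p)$, no estimator has a guarantee above $2\gamma^{3/2}+o(1)$.
\end{thm}
\begin{IEEEproof}
Take $s=\sqrt\gamma-\gamma$ and $n=\lfloor s^2p\rfloor$ in~\eqref{eq:model}. Fix $\theta>0$, $q>1$ and $\tau$ with
\[
q\gamma\theta<\tau<\sqrt{1-e^{-s^2}} .
\]
The projectors are independent of $X$, so an exceptional set of them with probability $o(1)$ changes the ratio by $o(1)$. We may thus fix projectors with $\|n^{-1}\sum_iP_i-\gamma I\|=o(1)$.

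We have $\E G^TG=mI$ and $\E GG^T=\sum_iP_i$, and the entries of $G$ have a covariance matrix of norm $1$. Theorem~\ref{thm:free} and Gaussian concentration give $\E\|G\|^2\le\gamma p(1+s)^2+o(p)$. By~\eqref{eq:bulk},
\begin{equation}\label{eq:bulk2}
\E\|\Pi\Xi\|_F^2\le kp\big(\gamma(1+s)^2+(1-\gamma)s^2+o(1)\big)=kp\big(2\gamma-\gamma^2+o(1)\big).
\end{equation}

Let $L_{u,v}$ be the likelihood ratio of~\eqref{eq:single} against the model with $\beta=0$, and let $\E_0$ be expectation under that model. With $(u',v')$ an independent copy of $(u,v)$,
\begin{equation}\label{eq:second}
\E\big\|\E[uu^T\mid W]\big\|_F=\E_0\big\|\E_{u,v}[L_{u,v}uu^T]\big\|_F\le\Big(\E\big[\langle u,u'\rangle^2e^{u^TBu'}\big]\Big)^{1/2},
\end{equation}
where $B=\beta^2\sum_i\epsilon_iP_i$ and $\epsilon_i=v_iv_i'$.

We claim that $\E e^{qu^TBu'}=O(1)$. For large $p$ we have $\|qB\|\le\tau$. With $\kappa=-\log(1-\tau^2)/\tau^2$, it follows that
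\[
\E_{u,u'}e^{qu^TBu'}=\det(I-q^2B^2)^{-1/2}\le e^{\kappa q^2\tr(B^2)/2}=e^{\epsilon^TK\epsilon/2},\qquad K_{ii'}=\kappa q^2\beta^4\tr(P_iP_{i'}).
\]
The matrix $K$ is positive semidefinite, with nonnegative entries and trace $O(1)$. For large $p$, its row sums are at most $\kappa q^2\beta^4m\|\sum_iP_i\|\le\kappa\tau^2/s^2<1$. For a standard Gaussian vector $g$, we obtain
\[
\E e^{\epsilon^TK\epsilon/2}=\E e^{\langle\epsilon,K^{1/2}g\rangle}\le\E e^{g^TKg/2}=\det(I-K)^{-1/2}=O(1).
\]
This proves the claim. By H\"older's inequality, \eqref{eq:second} is $O(\sqrt p)$. Hence $\E\|\Pi u\|^2=O(\sqrt{kp})=o(p)$, and the second term of~\eqref{eq:split} has mean square $o(kp)$.

By~\eqref{eq:opt} and~\eqref{eq:bulk2}, the guarantee is at most $(2\gamma-\gamma^2)/(1+\theta)+o(1)$. Finally, $1+\theta$ can be taken arbitrarily close to
\[
1+\frac{\sqrt{1-e^{-s^2}}}\gamma\ge1+\frac s\gamma-\frac{s^3}{2\gamma}\ge\frac{1-\gamma/2}{\sqrt\gamma},
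\]
which gives $2\gamma^{3/2}$.
\end{IEEEproof}

\begin{remark}
At the compression factors $0.05$ and $0.01$ used in~\cite{PB}, the limiting bound is smaller than the guarantee of a shared mask by factors of about $2.2$ and $5$. The loss is easy to avoid by giving up balance. Share half of each mask among all samples, and draw the other half independently. The shared half has guarantee $\lfloor m/2\rfloor/p$, and for $m\ge4$ the independent half still supports the estimators of~\cite{PB}.
\end{remark}

\section{The Leading Constant}\label{sec:constant}
We now show that the constant in Theorem~\ref{thm:balanced} cannot be lowered.

\begin{thm}\label{thm:constant}
Let $H$ be a Hadamard matrix. For every $\eta>0$ there is $\gamma_0>0$ with the following property. If $p\to\infty$ and $\gamma=m/p$ has a limit in $(0,\gamma_0)$, then
\[
(2-\eta)\gamma^{3/2}-o(1)\le\rho_1(m,p)\le2\gamma^{3/2}+o(1).
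\]
\end{thm}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:balanced}. The lower bound is proved in Appendix~\ref{app:constant}.
\end{IEEEproof}

The estimator uses two more rules. \emph{Rule A} returns the span of the longest column of $W$ if $\widehat M_1\ge\|W\|_F^2/p^2$, and follows Rule~1 otherwise. \emph{Rule B} returns the top eigenvector of
\begin{equation}\label{eq:ruleB}
\sum_{i=1}^n\frac{w_iw_i^T}{\sqrt\gamma\,\widehat a/2+(1-\gamma)\|w_i\|^2},\qquad\widehat a=\widehat M_1+\frac{1-\gamma}m\|W\|_F^2 .
\end{equation}
We use Rule B and Rule~4 with probability $\gamma^{1/4}$ each, and Rule A otherwise.

The constant $2$ comes from the inequality of arithmetic and geometric means. The longest column explains about $\gamma M_1+T/p\ge2\sqrt{\gamma M_1T/p}$. Rule B succeeds once $\Lambda$ exceeds the left side divided by $2\gamma^{3/2}$. It then gains much more than $\gamma^{3/2}\Lambda$, so it only needs to be used rarely.

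\section{The Roles of the Estimator and the Preconditioner}\label{sec:roles}
The exponent $3/2$ is lost if we use the covariance estimator of~\cite{PB}, which is
\[
\widehat C_n=\frac1n\sum_i\Psi(w_i),\qquad\Psi(w)=\frac{p(p-1)}{m(m-1)}ww^T-\frac{p(p-m)}{m(m-1)}\diag(ww^T).
\]

\begin{prop}\label{prop:unbiased}
Let $H$ be a Hadamard matrix and $2\le m\le p/2$. The top eigenvector of $\widehat C_n$ has guarantee at most $4\gamma^2+6/p$.
\end{prop}
\begin{IEEEproof}
Take $x_1=e_1$ and $N$ further samples equal to $\sqrt{\lambda/N}\,e_2$, where $\lambda=1/(2\gamma)=\Lambda_1(X)$. Put $u=HDe_2$ and $\omega=w_1/\sqrt\gamma$, which are unit vectors. Since the estimator is unbiased, $n\widehat C_n\to\Psi(w_1)+\lambda uu^T$ almost surely as $N\to\infty$. It suffices to treat a top unit eigenvector $z$ of this limit.

The entries of $y_1$ are $\pm p^{-1/2}$, so $\Psi(w_1)\omega=\omega/\gamma$ and $\Psi(w_1)\preceq0$ on $\omega^\perp$. The eigenvalue of $z$ is thus at least $1/\gamma=2\lambda$. Projecting the eigenvalue equation onto $\omega^\perp$ shows that the component of $z$ there has norm at most $|\langle u,z\rangle|/2$. With $\zeta=|\langle u,\omega\rangle|$, we get $|\langle u,z\rangle|\le2\zeta$ and $|\langle y_1,z\rangle|\le\sqrt\gamma+\zeta$. The explained fraction is at most $(2\gamma+2\zeta^2)/\lambda+4\zeta^2\le4\gamma^2+6\zeta^2$. Finally, $u\perp y_1$, so Theorem~\ref{thm:std}(e) gives $\E\zeta^2\le1/p$.
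\end{IEEEproof}

In~\cite{PB}, preconditioning serves to improve the error bounds of particular estimators. The next result shows that it also improves what any estimator can achieve.

\begin{prop}\label{prop:raw}
Fix $\gamma=m/p\le1/2$ and let $p\to\infty$. If the masks are applied directly to $X$, no estimator of one component has a guarantee above $C\gamma^2\log^2(1/\gamma)+o(1)$.
\end{prop}
\begin{IEEEproof}
Let $h=\lfloor1/\gamma\rfloor$, and choose an integer $r\le C\log(1/\gamma)$ with $2h/(r+1)!\le\gamma^2$. Let $\mathcal F$ be the set of $h\times h$ zero-one matrices with at most $r$ ones in each row and column. These have norm at most $r$. Let $X$ be block diagonal with $\lfloor p/h\rfloor$ blocks, padded with zero rows. One uniformly chosen block is all ones, and the others are independent and uniform on $\mathcal F$. Then $\Lambda_1\ge h^2$. A unit vector $z$ explains at most $r^2+h^2\|z_*\|^2$, where $z_*$ is its restriction to the planted block.

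The \emph{pattern} of a block is the indicator of its observed positions. The planted pattern lies outside $\mathcal F$ with probability at most $2h\binom h{r+1}\gamma^{r+1}\le\gamma^2$. Suppose it lies in $\mathcal F$, and call a block \emph{suspect} if all its observed entries are ones. Every suspect block then has its pattern in $\mathcal F$, so its likelihood ratio for being planted lies in $[1,|\mathcal F|]$. No other block can be planted. Blocks with an empty pattern are suspect, and their number tends to infinity in probability. The largest posterior probability of any block thus tends to zero. Hence $\E\|z_*\|^2\le\gamma^2+o(1)$, and the guarantee is at most $r^2/h^2+\gamma^2+o(1)$.
\end{IEEEproof}

\section{Conclusions}
We have determined the worst-case explained variance of preconditioned data sparsification up to constants, for all $m$, $p$ and $k$. For one component and small fixed $\gamma$, we have also found the leading constant. Preconditioning gains a factor of nearly $\gamma^{-1/2}$ or more, provided the estimator is chosen to exploit it. Independent masks lose a factor of order $\gamma^{-1/2}$ against a shared mask, and sharing part of each mask removes this loss.

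The guarantees of our estimators are in expectation, and we have not tested them numerically. High-probability versions, and the exact limit of $\rho_1$ at a given $\gamma$, remain open.

\appendices
\setcounter{thm}{0}
\renewcommand{\thethm}{\Alph{section}\arabic{thm}}

\section{Concentration Inequalities}

\begin{thm}[Standard facts \cite{PB,Ver,Tro}]\label{thm:std}
\mbox{}
\begin{enumerate}
\item[(a)] For $\ell\ge1$, $\ \E|(HDx)_j|^{2\ell}\le(C\ell\|x\|^2/p)^\ell$.
\item[(b)] If $\zeta$ has independent centered entries in $[-1,1]$, then $|\zeta^TA\zeta-\E\zeta^TA\zeta|\le C(\sqrt t\|A\|_F+t\|A\|)$ with probability at least $1-2e^{-t}$. For $A\succeq0$, this implies $\zeta^TA\zeta\le C(\tr A+t\|A\|)$.
\item[(c)] A matrix of size at most $N\times N$, with independent standard Gaussian or sign entries, has norm at most $C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$.
\item[(d)] Independent $p\times p$ matrices with $0\preceq A_i\preceq LI$ satisfy $\E\|\sum_iA_i\|\le2\|\sum_i\E A_i\|+L\log p$.
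\item[(e)] If $P$ projects onto a uniform set of $r$ coordinates, then $\E Pyy^TP=\frac{r(r-1)}{p(p-1)}yy^T+\frac{r(p-r)}{p(p-1)}\diag(yy^T)$.
\end{enumerate}
\end{thm}

\begin{thm}[{\cite[Cor.~2.2 and Lemma~2.5]{BBvH}}]\label{thm:free}
Let $G$ be a centered $p\times n$ Gaussian matrix whose entries have a covariance matrix of norm at most $1$. Put $\sigma_1^2=\|\E G^TG\|$ and $\sigma_2^2=\|\E GG^T\|$. Then
$\E\|G\|\le\sigma_1+\sigma_2+C(\sigma_1+\sigma_2)^{1/2}\log^{3/4}(n+p)$.
\end{thm}

The next statement specializes~\cite[Eq.~(1.6), Cor.~2.3 and Thm.~2.4]{BCSvH}. The formula is due to Lehner~\cite{Leh}, and the passage to non-Gaussian entries is from~\cite{BrvH}.

\begin{thm}\label{thm:lehner}
Let $A$ be $p\times n$, with $n\le2p^4$ and independent entries. Suppose each entry is within $O(\sqrt{\log p/p})$ of its mean, and the variances in each row and column sum to $O(1)$. Put
\[
\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\mathcal S(Q)=\E[(\mathcal A-\E\mathcal A)Q(\mathcal A-\E\mathcal A)].
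\]
Then, with probability $1-o(1)$ and uniformly in $\E A$,
\begin{equation}\label{eq:lehner}
\|A\|=\inf_{Q\succ0}\lambda_{\max}\big(\E\mathcal A+Q^{-1}+\mathcal S(Q)\big)+o(1).
\end{equation}
\end{thm}

\section{Covariance of an Ising Model}
The following bound is known, and we recall the argument of~\cite{BB}.

\begin{lem}\label{lem:ising}
Let $v\in\{\pm1\}^n$ have probabilities proportional to $\exp(v^TJv/2)$, where $J$ is symmetric and $\|J\|\le1/4$. Then $\E vv^T\preceq2I$.
\end{lem}
\begin{IEEEproof}
Put $K=J+I/4$, so that $0\preceq K\preceq I/2$. Let $h=K^{1/2}v+g$, with $g$ an independent standard Gaussian vector. The joint density of $(v,h)$ is proportional to $\exp(-\|h\|^2/2+h^TK^{1/2}v)$. Given $h$, the $v_i$ are independent, with mean vector $\tanh(K^{1/2}h)$. The negative log-density of $h$ has Hessian at least $I-K\succeq I/2$. By the Brascamp--Lieb inequality~\cite{BL}, $\operatorname{Var}f(h)\le2\E\|\nabla f\|^2$. Since $\E v=0$, every unit vector $z$ satisfies
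$\E\langle z,v\rangle^2\le1+\operatorname{Var}\langle z,\tanh(K^{1/2}h)\rangle\le1+2\|K\|\le2$.
\end{IEEEproof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:constant}}\label{app:constant}
Assume $\eta<1$ and $\gamma\le1/16$. The rules are invariant under scaling, so let $\Lambda=1$. Then $1\le T\le p$. Put
\[
R=T/p,\qquad M=\max\{M_1,p^{-3}\},\qquad s=\gamma(1-\gamma),\qquad a=\gamma M+(1-\gamma)R .
\]
All $o(1)$ terms are uniform in $X$. Estimates on random quantities hold with probability $1-o(1)$.

\emph{Step 1: Reduction to independent entries.} Call column $i$ \emph{faint} if $d_i\le p^{-3}$. At most $p^4$ columns are not faint. By Theorem~\ref{thm:std}(a), they all satisfy $Y_{ji}^2\le Cd_i\log p/p$. The squared norm $r_j$ of row $j$ of $Y$ is a quadratic form in the signs of $D$, with trace $R$ and Frobenius norm at most $p^{-1/2}$. Hence $r_j=R+o(1)$ for all $j$. Condition on such a $D$.

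For a column that is not faint, realize $S_i$ as the first $m$ elements of a random permutation. Let $w_i^\circ$ keep the first $N_i\sim\operatorname{Bin}(p,\gamma)$ elements instead, so that its entries are independent. We have $|N_i-m|\le p^{2/3}$ for all these columns. The differences $\psi_i=w_i-w_i^\circ$ then satisfy
\[
\|\psi_i\|^2\le Cd_i\,p^{-1/3}\log p,\qquad \E[\psi_i\psi_i^T\mid N_i]\preceq p^{-1/3}\big(y_iy_i^T+\diag(y_iy_i^T)\big).
\]
By Theorem~\ref{thm:std}(d), the matrix with columns $\psi_i$ has norm $o(1)$.

For $K\in\{I,YY^T\}$, expand $w_i^{\circ T}Kw_i^\circ$ in the centered indicators of its mask. The linear and quadratic coefficients have Euclidean and Frobenius norms at most $2\|y_i\|_\infty\|y_i\|\le Cd_i\sqrt{\log p/p}$. Hoeffding's inequality and Theorem~\ref{thm:std}(b) give, for all columns that are not faint,
\begin{equation}\label{eq:columns}
\|w_i\|^2=(\gamma+o(1))d_i,\qquad\|Y^Tw_i\|^2\ge\gamma^2d_i^2+sRd_i-o(d_i).
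\end{equation}
The faint columns satisfy $\sum d_i^2\le p^{-2}$. By Chebyshev's inequality, their sum $\sum w_iw_i^T$ is within $o(1)$ of its mean, both in Frobenius norm and in trace. Thus $\|W\|_F^2=(\gamma+o(1))T$, $\widehat M_1=\gamma M+o(1)$ and $\widehat a=a+o(1)$.

\emph{Step 2: Large and small $a$.} If the test in Rule A passes, the longest column is not faint and has $d_i=M-o(1)$. By~\eqref{eq:columns}, it explains at least $a-o(1)$. If the test fails, then $M=o(1)$, and Rule~1 explains $R\ge a-o(1)$ on average. So if $a\ge(2-\eta)\gamma^{3/2}$, the estimator explains at least $(1-2\gamma^{1/4})(2-\eta)\gamma^{3/2}-o(1)$.

If $a\le\eps\gamma^{3/2}/2$, then Lemma~\ref{lem:rule4} applies for large $p$. Rule~4 then contributes $\gamma^{3/4}/64$, which exceeds $2\gamma^{3/2}$ for small $\gamma$. In the remaining case, $t=\sqrt\gamma\,a/2$ satisfies
\begin{equation}\label{eq:t}
\eps\gamma^2/4\le t\le(1-\eta/2)\gamma^2 .
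\end{equation}
Put $\kappa=sR/t$. The definition of $a$, and the inequality $a^2\ge4sMR$, give
\begin{equation}\label{eq:kappa}
\kappa\le2\sqrt\gamma,\qquad sM/t\le2/\sqrt\gamma,\qquad\kappa sM/t\le1 .
\end{equation}

\emph{Step 3: The noise in Rule B.} Let $b_i=t+sd_i$. The denominators in~\eqref{eq:ruleB} equal $(1+o(1))b_i$, uniformly in $i$. Up to $o(1)$, the contribution of the faint columns depends only on their sum $\sum x_ix_i^T$. Splitting each eigenvector of this sum into $p^3$ equal pieces replaces them by at most $p^4$ faint columns, without changing $YY^T$. We may therefore assume $n\le2p^4$, and extend the entry bound and the coupling of Step~1 to every column.

Let $B=\diag(b_i)$ and $A=W^\circ B^{-1/2}$. The output $z$ of Rule B satisfies $\|A^Tz\|\ge(1-o(1))\|A\|-o(1)$. The mean of $A$ is $\gamma YB^{-1/2}$, and its variances are $\sigma_{ji}=sY_{ji}^2/b_i\le C\log p/p$. Theorem~\ref{thm:lehner} applies to both $A$ and $A-\E A$. With $j$ indexing the first block and $i$ the second, the only nonzero entries of $\mathcal S(Q)$ are
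\[
\mathcal S(Q)_{jj}=\sum_i\sigma_{ji}Q_{ii},\qquad\mathcal S(Q)_{ii}=\sum_j\sigma_{ji}Q_{jj},\qquad\mathcal S(Q)_{ji}=\mathcal S(Q)_{ij}=\sigma_{ji}Q_{ji}.
\]
Let $L=\sqrt{1+\kappa}$. Take $Q$ diagonal, with $Q_{jj}=L$ and $Q_{ii}=b_i/(tL)$. Then $Q^{-1}+\mathcal S(Q)$ is diagonal, with entries $(1+sr_j/t)/L$ and $L$. Hence
\begin{equation}\label{eq:edge}
\|A-\E A\|\le L+o(1).
\end{equation}

\emph{Step 4: The signal in Rule B.} Let $\delta=c\eta^2$, with $c$ small. We claim that, for large $p$, the infimum in~\eqref{eq:lehner} for $A$ is at least $(L^2+\delta\sqrt\gamma/2)^{1/2}$. Suppose some $Q$ does better. Replace it by $(Q^{-1}+p^{-1/4}I)^{-1}$. Since $\mathcal S$ is monotone, this costs at most $p^{-1/4}$. Now $\|Q\|\le p^{1/4}$, so the off-diagonal part of $\mathcal S(Q)$ has Frobenius norm at most $C(\log p/p)\,p^{3/4}=o(1)$.

Put $\kappa'=s\min_jr_j/t$, which lies between $\kappa-o(1)$ and $\kappa$, and let $\mu^2=1+\kappa'+\delta\sqrt\gamma$. For large $p$ we then have $\E\mathcal A+Q^{-1}+\diag(\mathcal S(Q))\preceq\mu I$. Define
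\[
x=\min_j\frac{Q_{jj}}\mu,\qquad y=\min_i\frac{\mu tQ_{ii}}{b_i},\qquad f=\mu^2-\kappa'y,\qquad g=1+\frac{sM}t(1-x)_+ .
\]
Then $\mathcal S(Q)_{jj}\ge\kappa'y/\mu$ and $\mathcal S(Q)_{ii}\ge\mu xsd_i/b_i$. Consequently,
\[
\E\mathcal A+Q^{-1}\preceq\begin{pmatrix}(f/\mu)I&0\\0&\mu tg\,B^{-1}\end{pmatrix}.
\]
The diagonal of $\E\mathcal A$ is zero, and each diagonal entry of $Q^{-1}$ is at least the reciprocal of that of $Q$. Hence $f>0$, $x\ge1/f$ and $y\ge1/g$. Dropping $Q^{-1}$ and taking a Schur complement gives $\gamma^2=\gamma^2\|Y\|^2\le fgt$.

From $y\ge1/g$ we get $f-1\le\delta\sqrt\gamma+\kappa(1-1/g)$. From $x\ge1/f$ we get $(1-x)_+\le(f-1)_+$. With~\eqref{eq:kappa}, these give $g-1\le2\delta+1-1/g$, that is, $(g-1)^2\le2\delta g$. Thus $fg\le1+C\sqrt\delta$, and so $\gamma^2\le(1+C\sqrt\delta)t$. This contradicts~\eqref{eq:t} and proves the claim.

Combining the claim with~\eqref{eq:edge},
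\[
\gamma\|B^{-1/2}Y^Tz\|\ge\|A^Tz\|-\|A-\E A\|\ge c\eta^2\sqrt\gamma .
\]
Since $B\succeq tI$, we obtain $\|Y^Tz\|^2\ge c\eta^4t/\gamma\ge c\eta^4\gamma$. Rule B therefore contributes $c\eta^4\gamma^{5/4}$, which exceeds $2\gamma^{3/2}$ for small $\gamma$.

In every case the estimator explains at least $(1-2\gamma^{1/4})(2-\eta)\gamma^{3/2}-o(1)$ in expectation. Replacing $\eta$ by $\eta/2$ and decreasing $\gamma_0$ completes the proof.

\end{document}
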